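# Understanding How Locality Bias Limits the Steepness of the Masked Diffusion Loss Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal per-token loss of a masked diffusion model (MDM) rises with the mask rate, and for general data it can rise abruptly. We ask how abrupt the rise can be when the data have locality bias. Let $\phi(w)$ be the average information that a prefix carries about the next $w$ tokens. We prove that the slope at mask rate $t$ is at most $48\sup_w\phi(w)/(t(1-t))$, for every data distribution, length and vocabulary. If $\phi(w)\le Aw^\beta$ with $\beta<1/2$, the largest possible rise across $[t-\delta,t+\delta]$ has order $\delta^{1-2\beta}$. At $\beta=1/2$, the exponent that Hilberg proposed for language, it is asymptotic to $A/\sqrt{2t(1-t)\log\log(1/\delta)}$. For $\beta>1/2$ the curve can jump. The threshold is a law of the iterated logarithm: a jump of height $\chi$ requires information growth of $\chi\sqrt{2t(1-t)\,w\log\log w}$, and the constant is optimal.

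## 1 Introduction

Hong et al. [1] write the objectives of MDMs and autoregressive models (ARMs) as sums over the number of context tokens, and compare the summands on text (their Fig. 3). The ARM curve is nearly flat, while the MDM curve falls substantially as context is added. They attribute both shapes to locality bias, and they accelerate training by concentrating the mask rate in a narrow central window.

Without assumptions on the data, the whole change in the MDM loss can occur inside such a window. Random codebooks pass suddenly from unpredictable to determined, and these transitions underlie recent results on sampling schedules and parallelism [4, 6]. At the other extreme, ergodic Markov chains and sufficiently regular stationary processes have continuously differentiable limiting curves [5]. Measurements on language suggest an intermediate situation, in which the information between adjacent blocks grows as a power of their length [7, 8]. This leads to our question:

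<p align="center"><i>If the ARM loss curve is nearly flat, how steep can the MDM loss curve be?</i></p>

Our first contribution is to **bound the steepness using locality alone**. We assume no stationarity, Markov property or mixing, and the bounds are uniform in the sequence length.

Our second contribution is to **construct local data that attain the bounds**. This gives the worst-case order for every power law, the exact constant at the critical exponent $1/2$, and the exact constant in the threshold for a jump.

The underlying idea is to compare the fluctuations of the mask inside a block with the information crossing its boundary. It comes from the Imry–Ma argument in statistical physics [10, 11]. Appendix A discusses this and other earlier work.

## 2 Background

### 2.1 Preliminaries

**Notation.** Let $X=(X^1,\dots,X^L)$ have an arbitrary distribution on $[V]^L$, with $V\ge2$. For $A\subseteq\mathbb Z$, write $X^A=(X^i)_{i\in A\cap[L]}$. Intervals of positions are intervals of integers, and logarithms are natural. Under $\mathbb P_p$, the observed set $S\subseteq\mathbb Z$ contains each position independently with probability $p$. For a mask rate $t\in(0,1)$ we put
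$$v=t(1-t).$$

**The MDM loss curve.** The optimal loss per masked token, and its rise across a window, are
$$h(t)=\frac1L\sum_{i=1}^L\mathbb E_{1-t}\,H\big(X^i\mid X^{S\setminus\{i\}}\big),\qquad \Delta(t,\delta)=h(t+\delta)-h(t-\delta).$$
The function $h$ is nondecreasing. In the notation of [1], $h(t)$ is the irreducible loss $H_{\rm MDM}(X^I\mid Z_{N_c},I)$ averaged over $N_c\sim\mathrm{Bin}(L-1,1-t)$. Differentiating this average gives $h'(t)\le\sqrt{L/v}\,\log V$, which allows a jump as $L\to\infty$.

### 2.2 Measuring Locality Bias with the Autoregressive Loss

**Definition 2.1.** The *locality function* of $X$ is
$$\phi(w)=\frac1L\sum_{c=1}^{L-1}I\big(X^{[1,c]};X^{(c,c+w]}\big),\qquad w=1,2,\dots$$

This is the extra loss that an optimal ARM pays on $w$ tokens when the preceding text is withheld. It is nondecreasing, and constant for $w\ge L$. A Markov source of order $k$ has $\phi\le k\log V$. A hidden Markov source with $m$ states has $\phi\le\log m$.

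For stationary data, let $H_n^{\rm ARM}=H(X^{n+1}\mid X^{[1,n]})$. This sequence is nonincreasing, and the chain rule gives
$$\phi(w)\le\sum_{n=0}^{w-1}\big(H_n^{\rm ARM}-H_{L-1}^{\rm ARM}\big)\qquad(w\le L).$$
Thus $\phi$ is bounded by the area between the ARM curve and its final level.

## 3 Why Locality Bias Smooths the Loss Curve

### 3.1 Why Bounded Memory Gives a Bounded Slope

**Proposition 3.1.** *For every data distribution and every $t\in(0,1)$,*
$$t(1-t)\,h'(t)\le48\,\phi(L).$$
*Moreover, for $0<\delta\le v/4$,*
$$\Delta(t,\delta)\le\frac{290\,\delta}{v}\;\phi\big(\lceil v/\delta^2\rceil\big).$$

The proof is in Appendix B.1. Treating each distance scale separately would lose a factor $\log L$. We avoid this by pairing the mask fluctuations on one side of a cut with the information gathered on the other side, which is independent of them.

The slope bound also limits what a sampling schedule can achieve. By [5, Theorem 1], the factorization error of a grid $0=t_0<\dots<t_n=1$ is
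$$\varepsilon_{\rm fact}=L\sum_k\int_{t_{k-1}}^{t_k}\big(h(t_k)-h(u)\big)\,du.$$
If $h'\le C$ on $[s,s']$, then $\int_s^{s'}(h(s')-h(u))\,du\ge(h(s')-h(s))^2/(2C)$. Apply this to the grid cells intersected with $[a,1-a]$, where $0<a<1/2$, and use Cauchy–Schwarz. Whenever $\phi(L)>0$, every grid satisfies
$$\varepsilon_{\rm fact}\ge\frac{a(1-a)\,\big(h(1-a)-h(a)\big)^2}{96\,\phi(L)}\cdot\frac Ln .$$
The uniform grid has error at most $(L/n)\log V$. It is therefore optimal in order whenever $V$ and $\phi$ are bounded and the central rise is bounded away from zero.

> **Finding 1.** The rise across a window of width $\delta$ is controlled by the locality of the data at distance about $\delta^{-2}$.

### 3.2 Why a Jump Needs More Than Square-Root Memory

When $\phi(w)\asymp\sqrt w$, Proposition 3.1 no longer excludes a jump. The next bound does.

**Proposition 3.2.** *For $t,\epsilon\in(0,1)$ there is $\delta_0(t,\epsilon)>0$ such that every data distribution and every $\delta<\delta_0$ satisfy*
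$$\Delta(t,\delta)\le\frac{K_\delta}{\sqrt{2(1-\epsilon)\,v\log\log(1/\delta)}}+\frac{3\log V}{\log\log(1/\delta)},\qquad K_\delta=\max_{\delta^{-1/2}\le w\le\delta^{-1}}\frac{\phi(w)}{\sqrt w}.$$

The proof is in Appendix B.2. At some scale $w$, nearly every position starts a block with about $\sqrt{2vw\log\log w}$ more observed tokens than expected. Such a block behaves as if its mask rate were lower. Since these blocks nearly cover the sequence, they limit the loss at the higher mask rate as well.

> **Finding 2.** Unusually well-observed blocks rule out a jump even when the information grows like $\sqrt w$.

## 4 Attaining the Bounds with Local Data

### 4.1 Parity Checks with Random Spans

We generate bits from left to right. Each bit is either fresh or a random parity of a preceding stretch. The law of the stretch lengths controls $\phi$, and an integral test guarantees a steep curve.

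**Proposition 4.1.** *For $t,\epsilon\in(0,1)$ there is $\epsilon_0>0$ with the following property. Let $\psi:(0,\infty)\to(0,\infty)$ be concave, with $\psi(w)/w^{1/4}$ nondecreasing. For $W\ge1$, put $\gamma=\psi(W)/W$ and $G(w)=\max\{\psi(w),\gamma w\}$. Suppose that*
$$\gamma\le\epsilon_0\qquad\text{and}\qquad\int_1^\infty\exp\Big(-(1-\epsilon)\frac{G(w)^2}{2vw}\Big)\frac{dw}{w}\le\epsilon_0.\tag{1}$$
*Then for each $0<\omega\le\log2$ there are a length $L$ and a distribution on $[3]^L$ with*
$$\phi(w)\le\omega\min\{\psi(w),\psi(W)\}\ \text{ for all }w,\qquad\Delta(t,8\gamma/\epsilon)\ge(1-\epsilon)\,\omega.$$

The proof is in Appendix B.3.

### 4.2 The Worst-Case Rise

Fix $V\ge3$ and $t\in(0,1)$. For a function $\Psi\ge0$, let $\Delta_\Psi(t,\delta)$ be the supremum of $\Delta(t,\delta)$ over all $L$ and all distributions on $[V]^L$ with $\phi\le\Psi$. Its limit $\Delta_\Psi(t,0+)$ is the largest jump compatible with $\Psi$.

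**Proposition 4.2.** *(a) Let $\Psi(w)=Aw^\beta$ with $A>0$. As $\delta\to0$,*
$$\Delta_\Psi(t,\delta)=\begin{cases}\Theta\big(A\,\delta^{1-2\beta}\big),&0\le\beta<1/2,\\[1mm] \dfrac{(1+o(1))\,A}{\sqrt{2v\log\log(1/\delta)}},&\beta=1/2,\\[3mm] \Theta(1),&\beta>1/2.\end{cases}$$
*The constants in the first line depend only on $t$ and $\beta$.*

*(b) For every $\Psi$,*
$$\Delta_\Psi(t,0+)\le\limsup_{w\to\infty}\frac{\Psi(w)}{\sqrt{2vw\log\log w}}.$$
*If this ratio converges to $\chi\in(0,\log2]$, then $\lim_{C\to\infty}\Delta_{\Psi+C}(t,0+)=\chi$.*

The proof is in Appendix B.4. The case $\beta=0$ shows that the linear dependence on $\phi(L)$ in Proposition 3.1 is optimal.

> **Finding 3.** A power-law bound on $\phi$ forces continuity exactly when its exponent is at most $1/2$.

## 5 Conclusion

The two curves compared in [1] constrain each other: a small area under the excess ARM loss forces the MDM loss to change gradually. We determined the strength of this constraint for every power law and located the growth rate at which jumps become possible. Appendix C states the limitations.

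## References

[1] C. Hong, S. Lee, C.-H. Lai, S. Hayakawa, Y. Takida, Y. Mitsufuji, S. Kim, J. C. Ye. Understanding and accelerating the training of masked diffusion language models. arXiv:2605.13026.

[2] H. Lavenant, G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544.

[3] S. Chen, K. Cong, J. Li. Optimal inference schedules for masked diffusion models. Preprint, 2025.

[4] M. J. Wainwright. The data geometry of masking diffusion. arXiv:2608.13520.

[5] C. Secchi, G. Zanella. Schedule optimization for tau-leaping in masked discrete diffusion. arXiv:2609.21960.

[6] S. Chen, L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.

[7] W. Hilberg. Der bekannte Grenzwert der redundanzfreien Information in Texten. *Frequenz* 44, 1990.

[8] Z. Chen, O. Mayné i Comas, Z. Jin, D. Luo, M. Soljačić. L²M: Mutual information scaling law for long-context language modeling. arXiv:2503.04725.

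[9] C. Méasson, A. Montanari, T. Richardson, R. Urbanke. The generalized area theorem and some of its consequences. arXiv:cs/0511039.

[10] Y. Imry, S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.* 35, 1975.

[11] M. Aizenman, J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.* 130, 1990.

[12] Y. Katznelson, B. Weiss. A simple proof of some ergodic theorems. *Israel J. Math.* 42, 1982.

[13] F. Kschischang, V. Sorokine. On the trellis structure of block codes. *IEEE Trans. Inform. Theory* 41, 1995.

[14] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

## A Related Work

**The loss curve.** In coding theory, $h$ is the erasure EXIT function, and the identity $F'(p)=h(1-p)$ below is the area theorem [9]. Its role in MDM sampling was identified in [2, 3].

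Wainwright [4] studies integrals of $t(1-t)h'(t)$ and bounds the total by classical measures of dependence. Proposition 3.1 bounds the integrand pointwise.

The closest work is by Secchi and Zanella [5]. They show that smooth schedules improve only the leading constant when $h'$ converges uniformly to a positive continuous function, a regime that includes ergodic Markov chains. Our bounds hold at finite length without such hypotheses, and they cover unbounded memory.

**Rounding by disorder.** Imry and Ma [10] compare the fluctuations of a random field with a boundary energy, and Aizenman and Wehr [11] turn this comparison into a continuity theorem. Here the mask plays the part of the field and $\phi$ that of the boundary energy, so their argument already suggests the critical exponent $1/2$. To our knowledge, the slope bound, the sharp rates and the iterated-logarithm constant are new.

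**Borrowed techniques.** The terms $B_{ij}$ below are an entropic version of minimal-span parity checks in trellis theory [13]. The covering step in Appendix B.2 follows the proof of the ergodic theorem in [12]. Our examples are random time-varying convolutional codes with unequal spans. The concentration inequalities are standard [14].

## B Proofs

We first average over shifts, which replaces stationarity. For finite $A$ and arbitrary $B,C\subseteq\mathbb Z$, define
$$\mathsf H(A\mid C)=\frac1L\sum_{s\in\mathbb Z}H(X^{A+s}\mid X^{C+s}),\qquad\mathsf I(A;B\mid C)=\mathsf H(A\mid C)-\mathsf H(A\mid B\cup C).$$
These quantities are translation invariant and obey the usual chain rules and monotonicity. We write $i$ for $\{i\}$. Then
$$\mathsf H(0)\le\log V,\qquad\phi(w)=\mathsf I\big((0,w];(-\infty,0]\big),\qquad h(1-p)=\mathbb E_p\,\mathsf H(0\mid S\setminus0).$$

### B.1 Proof of Proposition 3.1

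For $i<j$, define
$$B_{ij}=\mathbf 1\{i,j\in S\}\;\mathsf I\big(i;j\mid S\cap(i,j)\big)\ge0,\qquad b_k(p)=\mathbb E_pB_{0k}.$$
Note that $b_k=0$ for $k\ge L$. For a finite interval $J$, put $m_J=|J|^{-1}\sum_{i\in J}\mathsf H\big(i\mid(S\cap J)\setminus i\big)$. Finally, let
$$F(p)=\tfrac1L\,\mathbb E_pH(X^S),\qquad F_w(p)=\tfrac1w\,\mathbb E_p\mathsf H(S\cap[1,w]).$$

**Lemma B.1.** *The functions $F$ and $F_w$ are concave, with $F'(p)=h(1-p)$ and $F_w'(p)=\mathbb E_pm_{[1,w]}$. Moreover,*
$$F=p\,\mathsf H(0)-\sum_{k\ge1}b_k,\qquad0\le\sum_{k>w}b_k\le F_w-F\le\frac{\phi(w)}w.$$

*Proof.* Differentiating in one inclusion probability at a time gives the derivatives. They are nonincreasing because conditioning reduces entropy.

By the chain rule, $\mathsf H(S\cap J)=|S\cap J|\,\mathsf H(0)-\sum_{i<j\text{ in }J}B_{ij}$. Hence $F_w=p\,\mathsf H(0)-\sum_k(1-k/w)_+b_k$. The same expansion of $H(X^S)$ gives the formula for $F$. Therefore
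$$w(F_w-F)=\sum_k\min(k,w)\,b_k=\mathbb E_p\sum_{i\le0<j\le w}B_{ij}=\mathbb E_p\,\mathsf I\big(S\cap(0,w];S\cap(-\infty,0]\big)\le\phi(w).\qquad\square$$

**Lemma B.2.** *For every integer $W\ge1$ and $p\in(0,1)$, we have $p(1-p)\sum_{k\le W}b_k''(p)\le48\,\phi(W)$.*

*Proof.* Put $\sigma^2=p(1-p)$ and $\xi_a=\mathbf 1\{a\in S\}-p$. Since $B_{0k}\ge0$ depends only on $S\cap[0,k]$,
$$\sigma^4b_k''=\mathbb E\Big[B_{0k}\sum_{a\ne a'\text{ in }[0,k]}\xi_a\xi_{a'}\Big]\le\mathbb E\Big[B_{0k}\Big(\sum_{a=0}^k\xi_a\Big)^2\Big].$$
Let $Y_m=\sum_{a=1-m}^0\xi_a$ and $Y_j'=\sum_{a=1}^j\xi_a$, and put $n=k+1$. For each split $n=m+j$ with $m,j\ge1$, translate $[0,k]$ to $[1-m,j]$ and use
$$(Y_m+Y_j')^2\le n\big(Y_m^2/m+Y_j'^2/j\big).$$
Average over the splits with weights $6mj/(n(n^2-1))$, which sum to one. Summing over $k\le W$ gives
$$\sigma^4\sum_{k\le W}b_k''\le6\,\mathbb E\sum_{m,j=1}^WB_{1-m,j}\,\frac{jY_m^2+mY_j'^2}{(m+j)^2-1}.\tag{2}$$

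Consider the terms containing $Y_m^2$. The chain rule and monotonicity give
$$\sum_{m=1}^WB_{1-m,j}\le C_j:=\mathbf 1\{j\in S\}\;\mathsf I\big(j;(-W,0]\mid S\cap(0,j)\big),$$
$$\sum_{j=1}^WC_j\le\mathsf I\big((0,W];(-W,0]\big)\le\phi(W).$$
The variable $C_j$ depends only on $S\cap(0,j]$, so it is independent of $(Y_m)_{m\ge1}$.

Fix $j$ and let $c_m=1/((m+j)^2-1)$. Doob's $L^2$ inequality gives
$$\mathbb E\sup_mc_mY_m^2\le\sum_{r\ge1}(c_r-c_{r+1})\,\mathbb E\max_{m\le r}Y_m^2\le4\sigma^2\sum_{r\ge1}c_r\le\frac{4\sigma^2}j.$$
These terms therefore contribute at most $24\sigma^2\sum_j\mathbb EC_j\le24\sigma^2\phi(W)$ to (2). Exchanging left and right gives the same bound for the other terms. $\square$

*Proof of Proposition 3.1.* Let $p=1-t$. Since $h'(t)=-F''(p)=\sum_kb_k''(p)$, the first claim is Lemma B.2 with $W=L$.

For the second claim, concavity gives
$$\delta\,\Delta(t,\delta)\le F(p-\delta)-F(p-2\delta)+F(p+\delta)-F(p+2\delta).$$
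Take $W=\lceil v/\delta^2\rceil$ and substitute $F=p\,\mathsf H(0)-\sum_kb_k$. By Lemma B.1, the terms with $k>W$ contribute at most $2\phi(W)/W\le2\delta^2\phi(W)/v$.

The remaining terms contribute the integral of $\sum_{k\le W}b_k''$ against a nonnegative trapezoid of area $3\delta^2$, supported on $[p-2\delta,p+2\delta]$. Every $q$ in this interval has $q(1-q)\ge v/2$. Lemma B.2 bounds the integral by $288\delta^2\phi(W)/v$. $\square$

### B.2 Proof of Proposition 3.2

Put
$$p_\pm=1-t\pm\delta,\qquad\Lambda=\log(1/\delta),\qquad\zeta=1/\log\Lambda,\qquad\lambda=\sqrt{2(1-\epsilon)v\log\Lambda},$$
$$\theta=h(t-\delta)+K_\delta/\lambda+\zeta\log V.$$
We must show that $h(t+\delta)\le\theta+2\zeta\log V$, so we may assume $\theta\le\log V$. All $o(1)$ terms below refer to $\delta\to0$ and depend only on $t$ and $\epsilon$.

**Lemma B.3.** *If $\delta^{-1/2}\le|J|\le\delta^{-1}$, then $\mathbb P_{p_-}(m_J\le\theta)\ge\Lambda^{-1+\epsilon^2-o(1)}$.*

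*Proof.* Let $w=|J|$ and $q=p_++\lambda/\sqrt w$. By Lemma B.1,
$$\mathbb E_qm_J\le\frac{F_w(q)-F_w(p_+)}{q-p_+}\le\frac{F(q)-F(p_+)+\phi(w)/w}{q-p_+}\le h(t-\delta)+\frac{K_\delta}\lambda.$$
Markov's inequality gives $\mathbb P_q(m_J\le\theta)\ge\zeta$.

Let $Z$ be the likelihood ratio of $S\cap J$ under $\mathbb P_q$ against $\mathbb P_{p_-}$. Uniformly in the stated range, $q-p_-=(1+o(1))\lambda/\sqrt w\to0$. A second-order expansion at each site gives
$$\log\mathbb E_{p_-}Z^{1+\epsilon}=(1+o(1))\,\epsilon(1+\epsilon)\frac{\lambda^2}{2v}.$$
By Hölder's inequality,
$$\mathbb P_{p_-}(m_J\le\theta)\ge\zeta^{(1+\epsilon)/\epsilon}\big(\mathbb E_{p_-}Z^{1+\epsilon}\big)^{-1/\epsilon}=\Lambda^{-1+\epsilon^2-o(1)}.\qquad\square$$

*Proof of Proposition 3.2.* Work under $\mathbb P_{p_-}$. The variables $E_i=\mathsf H(i\mid S\setminus i)$ lie in $[0,\log V]$ and have mean $h(t+\delta)$. Call $x\in\mathbb Z$ *good* if
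$$\sum_{i=x+1}^{x+n}E_i\le(\theta+\zeta\log V)\,n\quad\text{for some }1\le n\le1/\delta.$$

Let $n_k=\lceil1/\zeta\rceil^k$. Consider the intervals $J_k=(n_{k-1},n_k]$ with $\delta^{-1/2}\le n_{k-1}<n_k\le\delta^{-1}$. There are $\Lambda^{1-o(1)}$ of them, and they are disjoint, so the events $\{m_{J_k}\le\theta\}$ are independent.

Any one of these events makes $0$ good, because $\sum_{i\in J_k}E_i\le|J_k|\,m_{J_k}$ and $n_{k-1}\le\zeta n_k$. By Lemma B.3 and translation invariance, each $x$ fails to be good with probability at most $\exp(-\Lambda^{\epsilon^2-o(1)})\le\zeta$.

Now walk to the right from $0$ until reaching or passing a large integer $N$. At a good point, advance by a witnessing length $n$. Otherwise advance by one. This shows that
$$\sum_{i=1}^NE_i\le(\theta+\zeta\log V)(N+1/\delta)+\log V\cdot\#\{x\in[0,N):x\text{ is not good}\}.$$
Take expectations, divide by $N$ and let $N\to\infty$. $\square$

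### B.3 Proof of Proposition 4.1

Under masking, some short parity checks are redundant, and this can shift the transition by much more than its width. We therefore define its location implicitly and reach it by a continuity argument.

**Parameters.** Let $\eta=\epsilon/20$. Fix a rational $\tau\in(t,t+\eta v/2)$ with denominator $T$, and put
$$\kappa_0=\min\{\tau-t,\ \eta^2v/30000\}.$$
We choose $\epsilon_0\le\eta v/8$ last. In this subsection, $o(1)$ means a quantity that tends to zero with $\epsilon_0$, uniformly in $\psi$ and $W$. Every $u\in[t,\tau+\gamma]$ satisfies
$$u(1-u)\le(1+\eta)v,\qquad1-u\ge(1-\eta)(1-t).$$

By concavity, $G(w)/w$ is nonincreasing. Also $G=\psi$ on $(0,W]$ and $G(w)=\gamma w$ on $[W,\infty)$. Put $z(w)=G(w)/\sqrt w$, so that $z(cw)^2\le c\,z(w)^2$ for $c\ge1$. Comparison with the integral in (1) shows that $z_0:=\inf_{w\ge1}z(w)\to\infty$. With $w_k=(1+\eta)^k$, it also shows that
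$$\sum_{k\ge0}e^{-(1-\epsilon)(1+\eta)z(w_k)^2/(2v)}=o(1),\qquad\sum_{k\ge0}e^{-z(2^k)^2/v}=o(1).\tag{3}$$

**The checks.** Let $g(w)=\min\{\tau w,\psi(w),\psi(W)\}$ and $g(0)=0$. This function is concave, nondecreasing and eventually constant. It has $g(1)=\tau$ once $z_0\ge1$. Hence
$$\mathbb P(\ell\ge k)=\frac{g(k)-g(k-1)}\tau$$
defines a bounded random integer $\ell\ge1$ with $\tau\,\mathbb E\min(\ell,w)=g(w)$.

Let $\mathcal R\subset\mathbb Z$ be $T$-periodic with density $\tau$. Independently for each $r\in\mathcal R$, draw a copy $\ell_r$ of $\ell$ and a vector $a_r\in\mathbb F_2^{\mathbb Z}$. This vector has $a_r(r)=1$, independent fair bits on $[r-\ell_r,r)$, and zeros elsewhere. The *span* of check $r$ is $[r-\ell_r,r]$.

Let $M\subseteq\mathbb Z$ be an independent mask of rate $u$. For an interval $J$ of length $w$, define the following.

- $\mathcal R_J$ is the set of checks whose spans lie in $J$, and $Q_J=|\mathcal R\cap J|-|\mathcal R_J|$.
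- $\mathcal N_J$ is the $\mathbb F_2$-space of sets $m\subseteq\mathcal R_J$ for which $\sum_{r\in m}a_r$ vanishes on $M$. Its dimension is $\nu_J$.
- $D_J=|M\cap J|-|\mathcal R_J|+\nu_J$. By rank–nullity, this is the dimension of the space of vectors supported on $M\cap J$ that satisfy the checks in $\mathcal R_J$.

The variable $Q_J$ is a sum of at most $w$ independent indicators. If $J=(c,c+w]$, then $\mathbb EQ_J=\mathbb E\,|\mathcal R\cap(c,c+\min(\ell,w)]|$, so $|\mathbb EQ_J-g(w)|\le T$.

Let $U_J$ be the union of the spans of all checks that occur in elements of $\mathcal N_J$. Put
$$U=\bigcup_JU_J,\qquad\kappa(u)=\max_i\mathbb P(i\in U).$$
Call $J$ *essential* if $\mathcal N_J\ne\sum_{J'\subsetneq J}\mathcal N_{J'}$, where $J'$ runs over intervals.

**Lemma B.4.** *The set $U$ is the union of the essential intervals. For every $J$ and $x$,*
$$\mathbb P(J\text{ is essential},\ D_J\ge x)\le2^{1-x}.$$

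*Proof.* Call a nonempty $m\subseteq\mathcal R_J$ *connected* if the sets $[r-\ell_r,r)$, $r\in m$, cover $J\setminus\{\max J\}$. A nonzero element of $\mathcal N_J$ that is not connected splits at an uncovered position into elements of $\mathcal N_{J'}$ and $\mathcal N_{J''}$, for two proper subintervals.

If $J$ is essential, at least half of $\mathcal N_J$ is therefore connected, and $J\subseteq U$. Conversely, induction on length shows that each $\mathcal N_J$ is the sum of the spaces of its essential subintervals. This proves the first claim.

Now condition on $M$ and the lengths. For connected $m$, the vector $\sum_{r\in m}a_r$ is uniform on $J\setminus\{\max J\}$ and equals $1$ at $\max J$. It vanishes on $M$ with probability at most $2^{-|M\cap J|}$. So the expected number of connected elements of $\mathcal N_J$ is at most $2^{|\mathcal R_J|-|M\cap J|}$. On the stated event, their number is at least $2^{\nu_J-1}\ge2^{x-1}\,2^{|\mathcal R_J|-|M\cap J|}$. Apply Markov's inequality. $\square$

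Let $n_j$ indicate that $j$ is the largest member of some element of $\bigcup_J\mathcal N_J$. The sequence $\mathbb En_j$ is $T$-periodic. Denote its mean by $\rho=\rho(u)$. Since $n_j=1$ implies $j\in U$, we have $0\le\rho\le\kappa(u)$.

**Lemma B.5.** *For $|J|=w$, we have $|\mathbb E\nu_J-\rho w|\le g(w)+2T$. If $\kappa(u)\le\bar\kappa$ with $0<\bar\kappa\le1$, then for $x>0$,*
$$\mathbb P\big(\nu_J\le\rho w-\bar\kappa g(w)-(2T+5)\sqrt w-x\big)\le4e^{-x^2/(32\bar\kappa w)}.$$

*Proof.* Write $J=(c,c+w]$. We claim that
$$\sum_{j\in J}n_j-Q_J\mathbf 1\{c\in U\}\le\nu_J\le\sum_{j\in J}n_j.\tag{4}$$
The upper bound follows by taking a basis of $\mathcal N_J$ with distinct largest members.

For the lower bound, choose a witness for each $j\in J$ with $n_j=1$. The witnesses are linearly independent, and $m\mapsto m\cap J$ is injective on the space they generate. Excluding the checks in $(\mathcal R\cap J)\setminus\mathcal R_J$ imposes at most $Q_J$ linear conditions on this space, and none if $c\notin U$. Each remaining $m$ has $m\cap J\in\mathcal N_J$, because checks $r\le c$ vanish on $J$. This proves (4) and the first assertion.

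Since $\mathbb E[Q_J\mathbf 1\{c\in U\}]\le\bar\kappa\,\mathbb EQ_J+\sqrt{\operatorname{Var}Q_J}$, (4) also gives
$$\mathbb E\nu_J\ge\rho w-\bar\kappa g(w)-(2T+1)\sqrt w.$$

For concentration, let $y_i$ record the mask bit at $i$ and, if $i\in\mathcal R$, the pair $(\ell_i,a_i)$. The variables $(y_i)_{i\in J}$ are independent and determine $\mathcal N_J$. For any two configurations,
$$\nu_J(y')\ge\nu_J(y)-2\,\#\{i\in U_J(y):y_i\ne y_i'\}.\tag{5}$$
Indeed, at each such $i$, impose on $m\in\mathcal N_J(y)$ the two linear conditions $i\notin m$ and $\sum_{r\in m}a_r(i)=0$. Every solution lies in $\mathcal N_J(y')$.

By (5) and the Efron–Stein inequality, $\operatorname{Var}\nu_J\le4\,\mathbb E|U_J|\le4\bar\kappa w$. By Chebyshev's and Markov's inequalities, the event
$$\mathcal B=\{\nu_J\ge\mathbb E\nu_J-4\sqrt w,\ |U_J|\le2\bar\kappa w\}$$
has probability at least $1/4$. Let $\mathcal A=\{\nu_J\le\mathbb E\nu_J-4\sqrt w-x\}$.

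Talagrand's inequality for product measures [14, Chapter 7] states that $\mathbb P(\mathcal A)\,\mathbb P(\operatorname{dist}(y,\mathcal A)\ge s)\le e^{-s^2/4}$, where
$$\operatorname{dist}(y,\mathcal A)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \inf_{y'\in\mathcal A}\ \sum_{i:y_i\ne y_i'}\alpha_i.$$
By (5), this distance is at least $x/(2\sqrt{2\bar\kappa w})$ on $\mathcal B$. Hence $\mathbb P(\mathcal A)\le4e^{-x^2/(32\bar\kappa w)}$. $\square$

Put $d(u)=u-\tau+\rho(u)$. By Lemma B.5, $\mathbb ED_J/|J|\to d(u)$ uniformly in $u$ as $|J|\to\infty$. Since $D_J$ increases with $M$, the function $d$ is continuous and nondecreasing, with $d(0)=0$ and $d(\tau+\gamma)\ge\gamma$. Let $t_1$ be the smallest solution of $d(t_1)=\gamma$. The definitions give
$$D_J\ge\big(|M\cap J|-uw\big)+\big(\nu_J-\rho w\big)+Q_J+d(u)\,w-T.\tag{6}$$

**Lemma B.6.** *If $\epsilon_0$ is small enough, then $t<t_1\le\tau+\gamma$ and $\kappa(t_1)\le\kappa_0$.*

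*Proof.* Let $\mathcal U=[\max(t,t_1),\tau+\gamma]$. On this interval $d\ge\gamma$.

First, $\kappa$ is continuous on $\mathcal U$. Combine (6), Hoeffding's inequality, the boundedness of $g$, and Lemma B.5 with $\bar\kappa=1$. They show that $\mathbb P(D_J<\gamma w/2)$ decays exponentially in $w$, uniformly on $\mathcal U$. By Lemma B.4, so does $\mathbb P(J\text{ is essential})$. Thus $\mathbb P(i\in U)$ is a uniform limit of polynomials in $u$.

Next we show that, for $u\in\mathcal U$,
$$\kappa(u)\le\kappa_0\quad\Longrightarrow\quad\kappa(u)\le\kappa_0/2.\tag{7}$$
Fix a position $i$. We show that each of the following four events has probability $o(1)$.

*Event 1: some $J\ni i$ has $|M\cap J|<uw-(1-4\eta)G(w)$.* Write $J=(i-x,i+y]$. Group these intervals by the $k$ for which $w_k\le x+y<w_{k+1}$, and by $\lfloor x/(\eta w_k)\rfloor$. There are at most $2+1/\eta$ groups for each $k$. Each group lies in one interval of length at most $(1+2\eta)w_k$.

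Within a group, the largest deficit $uw-|M\cap J|$ is at most the sum of the maxima of two independent centered walks, running left and right from $i$. By Doob's $L^2$ inequality, each maximum has exponential moments at most four times those of its endpoint. Put
$$s=(1-4\eta)G(w_k),\qquad\Sigma=(1+\eta)(1+2\eta)\,vw_k.$$
Bernstein's exponential-moment bound gives the group a probability of at most
$$16\exp\Big(-\frac{s^2}{2\Sigma+2s/3}\Big)\le16\exp\Big(-\frac{s^2}{2(1+\eta)\Sigma}\Big)+16e^{-\eta s}.$$
We have $(1-4\eta)^2/\big((1+\eta)^3(1+2\eta)\big)\ge1-13\eta\ge1-\epsilon$, so the first terms sum to $o(1)$ by (3). The second terms do so because $G(w_k)\ge z_0\sqrt{w_k}$.

*Event 2: some $J\ni i$ has $\nu_J<\rho w-\eta G(w)$.* Suppose $2^k\le w<2^{k+1}$. Partition $J$ into dyadic intervals, with at most two of each length $2^{k-n}$, $0\le n\le k$. Over all such $J$, at most $2^{n+2}$ dyadic intervals of length $2^{k-n}$ occur. Apply Lemma B.5 to each of them, with $\bar\kappa=\kappa_0$ and $x=\frac\eta{30}G(2^k)2^{-n/4}$. By the choice of $\kappa_0$ and (3), the total failure probability is at most
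$$\sum_{k,n\ge0}2^{n+4}\exp\big(-2^{n/2}z(2^k)^2/v\big)=o(1).$$
The dimension $\nu$ is superadditive over disjoint intervals. Also $G(2^{k-n})\le2^{-n/4}G(2^k)$ and $2\sum_n2^{-n/4}<13$. If no failure occurs, then
$$\rho w-\nu_J\le13\,G(2^k)\Big(\kappa_0+\frac{2T+5}{z_0}+\frac\eta{30}\Big)\le\eta G(w).$$

*Event 3: some $J\ni i$ with $g(w)=G(w)$ has $Q_J<(1-\eta)G(w)$.* Since $|\mathbb EQ_J-G(w)|\le T\le\eta G(w)/2$, Chernoff's bound gives a total probability of at most $\sum_ww\,e^{-\eta^2z_0\sqrt w/16}=o(1)$.

*Event 4: some essential $J\ni i$ has $D_J\ge\eta G(w)$.* By Lemma B.4, the probability is at most $\sum_ww\,2^{1-\eta z_0\sqrt w}=o(1)$.

Suppose that Events 1–3 do not occur and that $J\ni i$ is essential. Then $g(w)<\tau w$, since otherwise $\ell\ge w$ almost surely and no span fits in $J$. If $w\le W$, it follows that $g(w)=G(w)$, so $Q_J\ge(1-\eta)G(w)$. If $w>W$, then $d(u)w\ge G(w)$. In both cases (6) gives
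$$D_J\ge2\eta G(w)-T\ge\eta G(w),$$
so Event 4 occurs. Hence $\mathbb P(i\in U)=o(1)$, which proves (7).

At $u=\tau+\gamma$ we have $\nu_J-\rho w+d(u)w=\nu_J+\gamma w\ge\gamma w$. Event 2, the only step that used the hypothesis of (7), is then unnecessary. Thus $\kappa(\tau+\gamma)\le\kappa_0/2$. By continuity and (7), $\kappa\le\kappa_0/2$ on all of $\mathcal U$.

Finally, $t_1\le t$ would give $\gamma\le d(t)\le t-\tau+\kappa_0/2<0$, which is impossible. $\square$

*Proof of Proposition 4.1.* Given the checks, let $X$ be uniform on the vectors of $\mathbb F_2^L$ that satisfy all checks in $\mathcal R_{[L]}$. Read from left to right, each bit is either fresh or determined by the check ending there. We select the checks so that three properties hold.

First, for $J=(c,c+w]\cap[L]$,
$$H(X^J\mid X^{[1,c]})\ge(|J|-|\mathcal R\cap J|)\log2,\qquad H(X^J)\le(|J|-|\mathcal R_J|)\log2.$$
So $I(X^{[1,c]};X^J)\le Q_J\log2$. Summing over $c$ gives
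$$\phi_X(w)\le\frac{\log2}L\sum_{r\in\mathcal R\cap[L]}\min(\ell_r,w).$$
The lengths are bounded. By the law of large numbers, $\phi_X\le(1+\eta)\,g\log2$ with probability tending to one as $L\to\infty$.

Second, given the other observed bits, $X^i$ is uniform unless some sum of checks is nonzero at $i$ and vanishes on $M\setminus\{i\}$. At rate $t_1$, this exception has probability at most
$$\mathbb P(i\in U\mid i\notin M)\le\frac{\kappa_0}{1-t_1}\le\frac\eta3.$$
By Markov's inequality, $h_X(t_1)\ge(1-\eta)\log2$ with probability at least $2/3$ over the checks.

Third, by Lemma B.1, $\int_0^{t_1}h_X=F(1)-F(1-t_1)$. This is the average of $D_{[L]}\log2/L$ over the mask, so its expectation tends to $\gamma\log2$. For large $L$, it is at most $4\gamma\log2$ with probability at least $2/3$.

For each large $L$, fix checks with all three properties. To move the transition from $t_1$ to $t$, put $\mu=(1-t_1)/(1-t)\in[1-\eta,1]$. Keep each bit independently with probability $\mu$, and otherwise replace it by a third symbol. By data processing, $\phi$ does not increase. The new loss curve is
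$$\tilde h(s)=\mathrm{const}+\mu\,h_X\big(1-\mu(1-s)\big).$$
Let $\delta=8\gamma/\epsilon$. Monotonicity and the third property give $\mu\delta\,h_X(t_1-\mu\delta)\le4\gamma\log2$. Therefore
$$\tilde h(t)-\tilde h(t-\delta)\ge(1-2\eta-\epsilon/2)\log2.$$

Finally, append constant tokens up to a total length $L'$. This multiplies both the loss curve and the locality function by $L/L'$. For large $L$ we can arrange $(1-2\eta)\omega\le(L/L')\log2\le(1-\eta)\omega$. Then $\phi\le\omega g$ and $\Delta(t,\delta)\ge(1-\epsilon)\omega$. $\square$

### B.4 Proof of Proposition 4.2

The upper bound for $\beta<1/2$ follows from Proposition 3.1. The upper bounds for $\beta=1/2$ and in (b) follow from Proposition 3.2. For $\beta>1/2$, use $\Delta\le\log V$.

For the lower bounds, apply Proposition 4.1 with $\gamma=\epsilon\delta/8$ and $\delta$ small.

**The case $\beta<1/2$.** Take $\epsilon=1/2$ and $\beta'=\max(\beta,1/4)$. Put
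$$W=(K/\gamma)^2,\qquad\psi(w)=K\sqrt W\,(w/W)^{\beta'}.$$
The integral in (1) is at most
$$\int_0^\infty\exp\Big(-\frac{K^2}{4v}\max\{x^{2\beta'-1},x\}\Big)\frac{dx}x,$$
which is below $\epsilon_0$ for a large constant $K=K(t,\beta)$. Take $\omega=AW^{\beta-1/2}/K\asymp A\delta^{1-2\beta}$. Then $\omega\min\{\psi(w),\psi(W)\}\le Aw^\beta$ for all $w$.

**The case $\beta=1/2$.** Fix $\epsilon\in(0,1)$ and put
$$K=\frac{\sqrt{2v\log\log(1/\delta)}}{1-\epsilon},\qquad W=(K/\gamma)^2,\qquad\psi(w)=K\sqrt w,\qquad\omega=A/K.$$
The integral in (1) is at most $(1+\log W)\,(\log(1/\delta))^{-1/(1-\epsilon)}$, which tends to zero. Hence, for small $\delta$,
$$\Delta_\Psi(t,\delta)\ge\frac{(1-\epsilon)^2A}{\sqrt{2v\log\log(1/\delta)}}.$$
Since $\epsilon$ is arbitrary, this matches the upper bound.

**Jumps.** Fix $\epsilon\in(0,1)$ and put
$$\psi(w)=\frac{\sqrt{2vw\,\big(K+\log\log(w+e)\big)}}{1-\epsilon}.$$
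This function is concave, as a geometric mean of positive concave functions. For every $W$, the integral in (1) is at most
$$e^{-K}\int_1^\infty\big(\log(w+e)\big)^{-1/(1-\epsilon)}\frac{dw}w,$$
which is below $\epsilon_0$ for a large constant $K$. Since $\psi(W)/W\to0$, we obtain
$$\Delta_{\omega\psi}(t,0+)\ge(1-\epsilon)\,\omega\qquad\text{for }0<\omega\le\log2.$$

If $\beta>1/2$, then $\omega\psi(w)\le Aw^\beta$ for all $w\ge1$ when $\omega$ is small. This completes (a).

For (b), take $\omega=(1-\epsilon)^2\chi$. Then $\omega\psi\le\Psi+C$ for some $C$, so $\Delta_{\Psi+C}(t,0+)\ge(1-\epsilon)^3\chi$. Let $\epsilon\to0$. $\square$

## C Limitations

Our results concern the irreducible loss. They do not bound the optimization error of a trained network, and they do not establish a training speedup. They are worst-case statements, and we report no experiments.

The extremal distributions depend on $\delta$, are not stationary, and use three symbols. We have not optimized the constant $48$. Independent pairs of equal fair bits show that it cannot be below $1/2$.

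Finally, Hilberg's estimate for language was $\beta\approx1/2$, but later estimates reviewed in [8] are larger. If those persist at long lengths, Proposition 4.2 shows that the growth law alone cannot guarantee a continuous MDM loss curve for language.
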